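# Exact Convergence Rate and Critical Batch Size of Muon with and without Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes its momentum matrix and is usually run with decoupled weight decay. Existing formulas for the effect of weight decay on its critical batch size come from upper bounds, which cannot show that one variant is faster than another. This paper proves matching upper and lower bounds, with and without Nesterov momentum. On smooth star-convex losses of $m\times n$ matrices with $m\ge n\ge5$, Muon with fixed momentum and no weight decay needs $\Theta(\epsilon^{-3+4/n})$ steps, whereas $O(\epsilon^{-1})$ steps suffice with weight decay. The rank therefore enters the exponent of the rate. For large matrices, we determine the number of steps at every batch size and every weight decay coefficient $0\le\lambda\le1/R$, where $R$ bounds the norm of a minimizer. The critical batch size is of order $1+\sigma^2\min\{1/\lambda,R\Delta/\epsilon\}^2/\epsilon^2$, where $\sigma$ is the noise level and $\Delta$ is the initial gap. Removing weight decay raises the number of steps from $\epsilon^{-1}$ to $\epsilon^{-3}$ and the number of samples from $\epsilon^{-3}$ to $\epsilon^{-7}$. This lower bound holds on a convex loss, simultaneously for all learning rate and momentum schedules.

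## 1 Introduction

Muon (Jordan et al., 2024) replaces a momentum matrix $C_t$, with compact singular value decomposition $U_tS_tV_t^\top$, by its polar factor
$$O_t:=U_tV_t^\top. \tag{1}$$
Every singular direction then moves at the same speed, however small its gradient is. Liu et al. (2025) reported that, without weight decay, the weights become large and Muon's advantage fades in long training runs.

Sato, Naganuma and Iiduka (2025) studied the four variants obtained by switching Nesterov momentum and weight decay on and off. They asked how these choices and the rank govern the convergence rate and the critical batch size. Weight decay sped up training in their vision experiments, but their four upper bounds have the same order. Kovalev (2025) proved a fast star-convex rate with weight decay and needed a bounded domain to obtain it without. These results leave open whether Muon is really slower without weight decay, and by how much.

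We answer this question in terms of an *effective radius*. Let $R$ bound the operator norm of a minimizer, let $\Delta$ bound the initial gap, and let $\epsilon$ be the target gap. With $1/0:=\infty$, define
$$D_n:=\min\left\{\frac1\lambda,\ R\Big(\frac\Delta\epsilon\Big)^{1-2/n}\right\},\qquad D_\infty:=\min\left\{\frac1\lambda,\ \frac{R\Delta}{\epsilon}\right\}. \tag{2}$$
Muon can be led away from the minimizer while the loss decreases. It then has to solve a problem whose radius is given by (2) rather than by $R$.

The paper makes three contributions.

- **The exact rate at each rank (Theorem 3.1).** Without weight decay, Muon with fixed momentum needs $\Theta(LD_n^2/\epsilon)$ steps on $L$-smooth star-convex losses, for every $n\ge5$. Its full-batch rate is $T^{-n/(3n-4)}$.

- **The exact effect of weight decay (Theorem 3.2).** For large matrices, every batch size $b$ and every $\lambda\in[0,1/R]$, optimally tuned Muon needs
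$$\Theta\left(\frac{LD_\infty^2}{\epsilon}\Big(1+\frac{\sigma^2D_\infty^2}{b\epsilon^2}\Big)\right)$$
steps on convex losses. Line search, momentum schedules and weight averaging cannot improve this bound.

- **The critical batch size (Proposition 4.2).** In both settings it is of order $1+\sigma^2D^2/\epsilon^2$, where $D$ is the effective radius.

## 2 Preliminaries

### 2.1 Notations and Definition

Parameters are matrices $W\in\mathbb R^{m\times n}$ with $m\ge n$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

Let $G_t$ be the mean of $b$ independent stochastic gradients at $W_t$.

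**Algorithm 1 (Muon).** Set $W_0=M_{-1}=0$. For $t=0,\dots,T-1$, with $\beta_t\in[0,1)$, $\eta_t\ge0$ and $\eta_t\lambda\le1$:

1. $M_t:=\beta_tM_{t-1}+(1-\beta_t)G_t$.
2. $C_t:=\beta_tM_t+(1-\beta_t)G_t$ with Nesterov momentum, and $C_t:=M_t$ without it.
3. $W_{t+1}:=(1-\eta_t\lambda)W_t-\eta_tO_t$, with $O_t$ given by (1).

All results hold for both choices in line 2. If $C_t$ is diagonal, then $O_t$ is its entrywise sign, with $\operatorname{sign}(0)=0$. A schedule is *prescribed* if it is fixed before the run.

### 2.2 Assumptions

**Assumption 2.1.** For all $A,B$, we have $\|\nabla f(A)-\nabla f(B)\|_*\le L\|A-B\|_{\rm op}$.

**Assumption 2.2.** Stochastic gradients are unbiased. For every $W$ and $b$, the mean $G$ of $b$ independent samples at $W$ satisfies $\mathbb E\|G-\nabla f(W)\|_*\le\sigma/\sqrt b$.

**Assumption 2.3.** There is a minimizer $W^\star$ with $\|W^\star\|_{\rm op}\le R$ and $f(0)-f(W^\star)\le\Delta$, and $f$ is star-convex:
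$$\langle\nabla f(W),W-W^\star\rangle\ge f(W)-f(W^\star)\quad\text{for all }W.$$

A *problem* is a loss and an oracle satisfying these assumptions. Smoothness allows us to take $\Delta\le LR^2/2$, which we do throughout. We write $e_t:=f(W_t)-f(W^\star)$.

The Frobenius smoothness and variance assumptions of Sato et al. (2025), with constants $L_{\rm F}$ and $\sigma_{\rm F}^2$, imply Assumptions 2.1 and 2.2 with $L=nL_{\rm F}$ and $\sigma^2=n\sigma_{\rm F}^2$. Every hard problem below also satisfies their assumptions with $L_{\rm F}=L$ and $\sigma_{\rm F}=\sigma$.

## 3 Analysis of Muon's convergence

### 3.1 Muon without weight decay

Part (i) of the following theorem is proved in Appendix A, and part (ii) in Appendix B.

**Theorem 3.1.** *Let $n\ge5$, $\lambda=0$ and $\beta_t\equiv\beta\in[0,1)$. There are constants $C=C(\beta)$ and $c=c(n,\beta)>0$ such that the following hold for $\epsilon\le c\Delta$.*

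*(i) If $b\ge C\sigma^2D_n^2/\epsilon^2$, then there are a constant learning rate $\eta\le cR$ and a horizon $T\le CLD_n^2/\epsilon$ that give $\mathbb E[e_T]\le\epsilon$ on every problem.*

*(ii) Suppose the learning rates are prescribed, and are either constant or all at most $cR$. If $\mathbb E[e_T]\le\epsilon$ on every problem on $\mathbb R^{m\times n}$, then*
$$T\ge c\,\frac{LD_n^2}{\epsilon}\qquad\text{and}\qquad b\ge c\,\frac{\sigma^2D_n^2}{\epsilon^2}.$$

**Interpretation of the role of rank.** Suppose one singular direction carries almost all of the gradient. Muon corrects that direction at unit speed, while small gradients push the other $n-1$ directions away at the same speed. If the directions take turns, each grows at average speed $\kappa=1-2/n$. After a total step length $S$, the loss may then have fallen only by a factor $(R/S)^{1/\kappa}$. Lemma A.2 shows that non-commuting updates cannot make this exponent worse.

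### 3.2 Muon with weight decay

The next theorem covers the whole range of $\lambda$ in which the iterates can approach every admissible minimizer. Part (i) is proved in Appendix A, and part (ii) in Appendix C.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following hold for all $\lambda\in[0,1/R]$ and $\epsilon\le c\Delta$.*

*(i) Let $n\ge4$. For every $b$, a prescribed schedule $(\eta_t,\beta_t)$ gives $\mathbb E[e_T]\le\epsilon$ on every problem, with*
$$T\le C\,\frac{LD_n^2}{\epsilon}\Big(1+\frac{\sigma^2D_n^2}{b\epsilon^2}\Big).$$

*(ii) Let $n\ge LD_\infty^2/\epsilon$. There is a problem with a convex loss such that, whenever*
$$T\le c\,\frac{LD_\infty^2}{\epsilon}\Big(1+\frac{\sigma^2D_\infty^2}{b\epsilon^2}\Big),$$
*the following holds with probability at least $1/2$. For all sequences $(\eta_t,\beta_t)$, every $W$ in the linear span of $W_0,\dots,W_T$ satisfies $f(W)-f(W^\star)\ge3\epsilon$.*

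**Interpretation of the lower bound.** Since $D_n\le D_\infty$, the two parts match. In part (ii), the schedule may be chosen with full knowledge of the loss and of all future samples. The hard loss is $L$-smooth in the Frobenius norm and has $\|W^\star\|_{\rm F}=\sqrt2R$. Full-batch gradient descent therefore solves it in $O(LR^2/\epsilon)$ steps, while Muon without weight decay needs $\Omega(LR^2\Delta^2/\epsilon^3)$.

**The condition $\lambda\le1/R$.** The iterates satisfy $\|W_t\|_{\rm op}\le1/\lambda$, so they cannot approach a minimizer outside this ball. For example, the scalar loss $f(w)=(w-2/\lambda)^2/2$ has $|f'(W_t)|\ge1/\lambda$ for all $t$. This also shows that Theorem 3.2 of Sato et al. (2025), the source of their factor $(1-\lambda)^{-2}$, does not hold as stated. The last expression in the proof of their Lemma C.1 equals $1/\lambda$ rather than $1$.

## 4 Analysis of Muon's critical batch size

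### 4.1 Relationship between batch size and number of steps

Let $T_b$ be the least $T$ for which some prescribed schedule guarantees $\mathbb E[e_T]\le\epsilon$ on every problem of the given size. Set $T_b=\infty$ if there is none. We consider two settings, each with $\epsilon\le c\Delta$.

- **Fixed rank.** Here $n\ge5$ and $\beta$ are fixed, $\lambda=0$, and the learning rates are as in Theorem 3.1(ii). Put $D:=D_n$. Constants may depend on $n$ and $\beta$.
- **Large rank.** Here $n\ge LD_\infty^2/\epsilon$, $\lambda\in[0,1/R]$, and all schedules are allowed. Put $D:=D_\infty$. Constants are absolute.

**Proposition 4.1.** *At fixed rank, $T_b\ge cLD^2/\epsilon$ for all $b$. Moreover, $T_b=\infty$ for $b<c\sigma^2D^2/\epsilon^2$, and $T_b\le CLD^2/\epsilon$ for $b\ge C\sigma^2D^2/\epsilon^2$. At large rank, for all $b$,*
$$T_b\asymp\frac{LD^2}{\epsilon}\Big(1+\frac{\sigma^2D^2}{b\epsilon^2}\Big).$$

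*Proof.* Apply Theorems 3.1 and 3.2. A gap of at least $3\epsilon$ with probability $1/2$ has expectation greater than $\epsilon$. ∎

### 4.2 The critical batch size

The stochastic first-order oracle (SFO) complexity is $bT_b$. Following McCandlish et al. (2018), define
$$b^\star:=\frac{\min_b bT_b}{\min_bT_b}.$$

**Proposition 4.2.** *In both settings,*
$$b^\star\asymp1+\frac{\sigma^2D^2}{\epsilon^2}.$$
*At fixed rank, every minimizer of $bT_b$ has this order as well.*

*Proof.* Proposition 4.1 gives $\min_bT_b\asymp LD^2/\epsilon$ and $\min_bbT_b\asymp(LD^2/\epsilon)(1+\sigma^2D^2/\epsilon^2)$. A minimizer $b$ of the SFO complexity satisfies $b\le b^\star$. At fixed rank, finiteness of $T_b$ also gives $b\ge c(1+\sigma^2D^2/\epsilon^2)$. ∎

The second assertion covers the definition of critical batch size used by Sato et al. (2025).

**Table 1.** Exact dependence on $\epsilon$, for fixed $L,R,\Delta$ and $\sigma>0$.

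| Setting | Fewest steps | Critical batch size | Least SFO complexity |
|---|---|---|---|
| $\lambda=0$, fixed rank $n\ge5$ | $\epsilon^{-3+4/n}$ | $\epsilon^{-4+4/n}$ | $\epsilon^{-7+8/n}$ |
| $\lambda=0$, large rank | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-7}$ |
| $\lambda=1/R$, large rank | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ |

At large rank, weight decay below $\epsilon/(R\Delta)$ changes only constants. Between $\epsilon/(R\Delta)$ and $1/R$, the fewest steps are of order $L/(\lambda^2\epsilon)$ and $b^\star\asymp1+\sigma^2/(\lambda\epsilon)^2$. Thus weight decay lowers the critical batch size while lowering the step complexity at every batch size.

## 5 Related Works

**Weight decay.** The connection between weight decay, norm constraints and the Frank–Wolfe method is developed by Xie and Li (2024), Pethick et al. (2025), Chen et al. (2025), and Sfyraki and Wang (2025). Xie and Li prove the deterministic rate $O(L/(\lambda^2T))$. Kovalev (2025) proves an $\tilde O(\epsilon^{-3})$ stochastic bound. Our upper bound in the case $D_n=1/\lambda$ is this known argument. The new results are the rank-dependent upper bound for small $\lambda$ and the matching lower bounds. They show that the boundedness assumption in Kovalev's analysis without weight decay cannot simply be dropped.

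**Batch size and lower bounds.** Islamov et al. (2026) derive batch size rules from an upper bound under a Kurdyka–Łojasiewicz condition. Paquette et al. (2026) identify a critical batch effect in high-dimensional least squares. Zhang and Lin (2026), Hübler et al. (2026), and Tao et al. (2026) prove lower bounds for nonconvex stationarity. Parshakova et al. (2026) show nonconvergence on convex Lipschitz losses. For smooth convex losses on the operator norm ball, Guzmán and Nemirovski (2015) prove a $1/T$ lower bound up to a logarithm. It applies to all methods, so it does not separate the variants of Muon.

**Techniques.** Our separation resembles the gap between pure and relaxed greedy approximation (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023). The rank-independent $T^{-1/3}$ upper bound follows the idea of DeVore and Temlyakov. Appendix C uses a zero-chain (Carmon et al., 2020) and the Bernoulli masking of Arjevani et al. (2023). Homogeneous functions as a source of star-convex examples appear in Lee and Valiant (2016).

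## 6 Conclusion

Weight decay accelerates Muon polynomially in the worst case, because it limits how far orthogonalization can carry the iterates from a minimizer. The effective radius (2) determines both the number of steps and the critical batch size.

The results have three limitations. First, they concern the exact polar factor, and a fixed number of Newton–Schulz iterations does not amplify arbitrarily small singular values to one. Second, the fixed-rank lower bound uses star-convex losses that depend on the schedule, and it does not cover $n\le4$, $\lambda>0$, or momentum tending to one with $\epsilon$. Third, the convex lower bound, which covers all schedules, requires large $n$.

## A Tools and Proofs of the Upper Bounds

The matrix $C_t$ is a nonnegative combination of $G_0,\dots,G_t$, with positive weight on $G_t$. Let $\bar C_t$ be this combination with its weights normalized to sum to one. For constant $\beta$, the weight of $G_s$ is at most $\beta^{t-s}$ times that of $G_t$, with or without Nesterov momentum.

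Put $g_t:=\nabla f(W_t)$ and $\delta_t:=\|\bar C_t-g_t\|_*$. By induction $\lambda\|W_t\|_{\rm op}\le1$, so $\|W_{t+1}-W_t\|_{\rm op}\le2\eta_t$. Smoothness gives
$$e_{t+1}\le e_t-\eta_t\langle g_t,O_t+\lambda W_t\rangle+2L\eta_t^2. \tag{3}$$
Call a prescribed schedule *regular* if $\eta_s\le(1+t-s)\eta_t$ for all $s\le t$.

**Lemma A.1.** *For constant $\beta$ and a regular schedule, $\mathbb E[\delta_t]\le\sigma/\sqrt b+BL\eta_t$, where $B:=2\sum_{k\ge1}k(k+1)\beta^k$.*

*Proof.* We have $\mathbb E\|G_{t-k}-g_t\|_*\le\sigma/\sqrt b+2Lk(k+1)\eta_t$. Average this inequality with the weights of $\bar C_t$. ∎

The next lemma is the source of the exponent.

**Lemma A.2.** *Let $n\ge4$ and $\kappa:=1-2/n$. Let $Y_0=0$ and $Y_{t+1}=(1-h_t)Y_t-h_tO_t$, where $h_t\in[0,1]$ and $\|O_t\|_{\rm op}\le1$. Put $\nu_t:=\max_{\|w\|_2\le1}\langle O_tw,Y_tw\rangle$. Then*
$$\sum_{t<T}h_t\nu_t\le\kappa\sum_{t<T}h_t+n\sum_{t<T}h_t^2 .$$

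*Proof.* Let $\theta:=1-4/n\ge0$. Let $\Psi(Y)$ be one quarter of the squared Frobenius distance from $Y$ to the ball $\{\|\cdot\|_{\rm op}\le\theta\}$. Write $Y_t=\sum_js_ju_jv_j^\top$ in singular value form, and put $z_j:=(s_j-\theta)_+$ and $Z:=\sum_jz_ju_jv_j^\top$.

Then $\nabla\Psi(Y_t)=Z/2$, and $\nabla\Psi$ is $\frac12$-Lipschitz. Since $\|Y_t\|_{\rm op}\le1$, we have $\|Y_t+O_t\|_{\rm F}^2\le4n$. Hence
$$\Psi(Y_{t+1})-\Psi(Y_t)\le-\tfrac{h_t}2\langle Z,Y_t+O_t\rangle+nh_t^2 .$$

For vectors $a,v,w$ of norm at most one,
$$\langle a,w\rangle\langle v,w\rangle\le\tfrac14\|a+v\|_2^2\le\tfrac12(1+\langle a,v\rangle).$$
Apply this with $a=O_t^\top u_j$ and $v=v_j$. Since $\|Y_t-Z\|_{\rm op}\le\theta$, we get
$$\nu_t\le\theta+\tfrac12\sum_jz_j+\tfrac12\langle Z,O_t\rangle .$$
It follows that
$$\Psi(Y_{t+1})-\Psi(Y_t)\le h_t\Big(\theta-\nu_t+\tfrac12\sum_jz_j(1-s_j)\Big)+nh_t^2 .$$
Each $z_j(1-s_j)$ is at most $(1-\theta)^2/4$, and $\theta+n(1-\theta)^2/8=\kappa$. Sum over $t$, using $\Psi\ge0=\Psi(Y_0)$. ∎

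**Proposition A.1.** *Let $n\ge4$, $\lambda\le1/R$ and $\epsilon\le\Delta$. Consider line 3 of Algorithm 1, where $O_t$ is the polar factor of an estimate $\bar C_t$. Suppose that $\mathbb E[\delta_t]\le\bar\sigma+BL\eta_t$ for every regular schedule. If $\bar\sigma\le c\epsilon/D_n$ for a small absolute $c$, then a regular schedule gives $\mathbb E[e_T]\le\epsilon$ with $T\le C(B)LD_n^2/\epsilon$. For $\lambda=0$, this schedule is constant and $\eta\le\epsilon R/(2\Delta)$.*

*Proof.* Put $S:=C_1D_n$, where $C_1$ is a large absolute constant.

*Case 1: $\lambda(R+S)>1/2$.* Then $1/\lambda\le CD_n$. Take $\eta_t=2/(\lambda(t+2))$. We have
$$\langle g_t,O_t\rangle\ge\|g_t\|_*-2\delta_t\ge-\lambda\langle g_t,W^\star\rangle-2\delta_t.$$
Star-convexity and (3) give $e_{t+1}\le(1-\eta_t\lambda)e_t+2\eta_t\delta_t+2L\eta_t^2$. Multiplying by $(t+1)(t+2)$ and summing, we obtain
$$\mathbb E[e_T]\le\frac{2\bar\sigma}{\lambda}+\frac{8(B+1)L}{\lambda^2T},$$
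which proves the claim.

*Case 2: $\lambda(R+S)\le1/2$.* Then $D_n=R(\Delta/\epsilon)^\kappa$. Take $T=\lceil C_2LD_n^2/\epsilon\rceil$ with $C_2\ge C_1$, and $\eta=S/T\le\epsilon R/(2\Delta)$. Suppose first that $n\le\Delta/\epsilon$, so that $n\eta\le R$.

Define $\tau_0:=R$ and $\tau_{t+1}:=(1-\eta\lambda)\tau_t+\eta$. For $t\le T$, this sequence is increasing and satisfies $R+\eta t/2\le\tau_t\le R+\eta t$. Lemma A.2 applies to $Y_t:=W_t/\tau_t$ with $h_t:=\eta/\tau_{t+1}$.

Write $\bar C_t=O_tP$, where $P\succeq0$ has trace $\|\bar C_t\|_*$. Diagonalizing $P$ gives $\langle\bar C_t,W_t\rangle\le\tau_t\nu_t\|\bar C_t\|_*$. With $\nu'_t:=\nu_t+R/\tau_{t+1}$, star-convexity therefore gives
$$e_t\le\tau_{t+1}\big(\nu_t'\|\bar C_t\|_*+2\delta_t\big).$$
Let $k_t:=(2/\kappa-\nu_t'/\kappa^2)_+$. Then $k_t\le4$ and $k_t\nu_t'\le1$, so $k_th_te_t\le\eta\|\bar C_t\|_*+8\eta\delta_t$.

Star-convexity also gives $\langle g_t,W_t\rangle\ge-R\|g_t\|_*$. Hence $\langle g_t,O_t+\lambda W_t\rangle\ge(1-\lambda R)\|\bar C_t\|_*-2\delta_t$, and (3) yields
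$$e_{t+1}\le\exp\big(-(1-\lambda R)k_th_t\big)e_t+10\eta\delta_t+2L\eta^2. \tag{4}$$

Comparison with integrals gives $\sum_t\eta/\tau_{t+1}^2\le2/R$ and $\sum_th_t\ge\log(S/(2R))$. In particular, $n\sum_th_t^2\le2$ and $\sum_th_tR/\tau_{t+1}\le2$. By Lemma A.2, on every sample path,
$$\sum_tk_th_t\ge\frac2\kappa\sum_th_t-\frac1{\kappa^2}\Big(\kappa\sum_th_t+4\Big)\ge\frac1\kappa\log\frac S{2R}-16 .$$
Also $(S/(2R))^{\lambda R/\kappa}\le(S/R)^{R/S}\le2$. Unrolling (4), we get
$$\mathbb E[e_T]\le2\exp(16)\,\Delta\Big(\frac{2R}S\Big)^{1/\kappa}+10S\bar\sigma+(10B+2)LS\eta .$$
Choose $C_1$, then $c$ and $C_2$, so that each term is at most $\epsilon/3$.

If $n>\Delta/\epsilon$, use $\nu_t\le1$ in place of Lemma A.2 and repeat the argument with $\kappa$ replaced by $1$. This suffices because $R\Delta/\epsilon\le n^{2/n}D_n\le3D_n$. ∎

**Proof of Theorem 3.1(i).** Combine Lemma A.1 and Proposition A.1. ∎

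**Proof of Theorem 3.2(i).** Group the steps into blocks of length $k$. Within each block, use momentum coefficients $0,\frac12,\dots,\frac{k-1}k$, and set the learning rate to zero except at the last step. At that step, $M_t$ is the mean of $kb$ samples at a single point. Thus $\mathbb E[\delta_t]\le2\sigma/\sqrt{kb}$ for either choice of $C_t$. Apply Proposition A.1 to the blocks, with $B=0$ and $k=1+\lfloor C\sigma^2D_n^2/(b\epsilon^2)\rfloor$. ∎

## B Proof of the Lower Bound for Muon without weight decay

We prove Theorem 3.1(ii). Constants in this appendix depend only on $n$ and $\beta$. Let $\kappa=1-2/n$, let $k_0$ be a large integer, and put $c_0:=k_0^{-4}$.

If the learning rate is a constant $\eta>c_0R$, take $f(W)=\Delta(W_{11}-c_0R/2)^2/R^2$ with exact gradients. The entry $W_{11}$ stays in $\eta\mathbb Z$, so $e_T\ge c_0^2\Delta/4>\epsilon$. We may therefore assume that $\eta_t\le c_0R$ for all $t$.

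Let $S:=\sum_{t<T}\eta_t$. We show that the worst-case value of $\mathbb E[e_T]$ is at least each of
$$c\Delta\Big(\frac R{R+S}\Big)^{1/\kappa},\qquad \frac{cLS^2}T\ \ (\text{if }S\ge R),\qquad cS\min\Big\{\frac\Delta R,\frac\sigma{\sqrt b}\Big\}. \tag{5}$$
Suppose these are at most $\epsilon$, with $\epsilon/\Delta$ small. The first forces $S\ge\max\{R,cD_n\}$. The other two then give the asserted bounds on $T$ and $b$.

### B.1 The trajectory

Rescale $W$ so that $R=k_0^4$ and $\eta_t\le1$. In this subsection, implied constants do not depend on $k_0$. We assume $S\ge R$. Otherwise we append steps, which is harmless because the first bound in (5) will follow from an estimate at every iterate.

Let $x\in\mathbb R^n$ be the diagonal of $W-W^\star$, and let $z$ be its $(1,2)$ entry. Choose $W^\star$, supported on these entries, so that $x=(R/n)\mathbf 1$ and $z=R/2$ at $W_0$. Then $\|W^\star\|_{\rm op}\le R$. Write $u=\sum_ix_i$, and read basis indices modulo $n$.

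Since $S\ge R$, we can choose $k_1>k_0$ with $k_1\equiv1\pmod n$ such that $U:=k_1^4$ satisfies
$$\frac{U-R}{n-2}+\frac U{2n}=S+O(U^{3/4}). \tag{6}$$
Define a probability vector $q(u)$, initially equal to $\mathbf e_{k_0}$. For each $k_0<k\le k_1$, it passes from $\mathbf e_{k-1}$ to $\mathbf e_k$ on $[k^4,k^4+k^2]$, along the segment between them and with a fixed smooth profile. It is constant between these intervals and after the last one. Set
$$p(u):=q(u)-u^{-1/4}\mathbf 1 .$$
Then $p'=O(u^{-1/2})$ and $p''=O(u^{-1})$.

We construct the iterates and a positive function $a$ together. At step $t$, supply Muon with the diagonal gradient $a(u_t)p(u_t)$. Let $x(u)$ be the polygonal path through the iterates, parametrized by $u$. Starting from a value $a(R)>0$ to be fixed later, define $a$ by
$$(\log a)'(u)=-\frac{\langle p'(u),x(u)\rangle}{\langle p(u),x(u)\rangle}. \tag{7}$$

We prove by induction on the steps that $u$ increases along the path and that
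$$\min_ix_i(u)\ge\frac u{4n}. \tag{8}$$
Assume this up to $u_t$. Then $\langle p,x\rangle\ge u/(8n)$, so (7) is well defined and $(\log a)'=O(u^{-1/2})=O(k_0^{-2})$. One step changes $u$ by at most $n$. For large $k_0$, the diagonal of $C_t$ is therefore a positive multiple of
$$\sum_{s\le t}\omega_sp(u_s),\qquad \omega_t=1,\quad 0\le\omega_s\le\Big(\frac{1+\beta}2\Big)^{t-s}.$$
Terms with $u_s<u_t-\sqrt{u_t}$ have $t-s\ge\sqrt{u_t}/n$, so their total weight is at most $u_t^{-1/4}/2$. Consequently, entry $i$ of $C_t$ is negative if $q_i=0$ throughout $[u_t-\sqrt{u_t},u_t]$, and positive if $q_i=1$ throughout that interval.

At most two coordinates thus fail to move upward. Hence $u_{t+1}-u_t\ge(n-4)\eta_t\ge\eta_t$ and $\|x'(u)\|_\infty\le1$. Outside the set $\mathcal B:=\bigcup_{k_0<k\le k_1}[k^4,k^4+3k^2]$, the variable $u$ grows by exactly $n-2$ per unit of step length, and
$$x'(u)=\frac{\mathbf 1-2q(u)}{n-2}.$$

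The set $\mathcal B\cap[R,u]$ has length $O(\min\{u,U\}^{3/4})$. For $u\le U$ we also have $\int_R^u(q-\mathbf 1/n)=O(u^{3/4})$. Indeed, a complete cycle of $n$ stages near index $k$ contributes $O(k^2)$, and the last incomplete cycle contributes $O(u^{3/4})$. Integrating gives
$$x(u)=\begin{cases}\dfrac un\mathbf 1+O(u^{3/4}),&u\le U,\\[2mm] \dfrac Un\mathbf 1+h(\mathbf 1-2\mathbf e_1)+O(U^{3/4}),&u=U+(n-2)h\ge U.\end{cases} \tag{9}$$
The step length used to reach $u$ is $(u-R)/(n-2)+O(U^{3/4})$. By (6), $h\le U/(2n)+O(U^{3/4})$, with equality at the final iterate. For large $k_0$, (9) now implies (8) on the new segment. This closes the induction.

Put $v(u):=a(u)\langle p(u),x(u)\rangle$. By (7), $(\log v)'=\langle p,x'\rangle/\langle p,x\rangle$. For $u\le U$ outside $\mathcal B$, this equals $-1/(\kappa u)+O(u^{-5/4})$. Elsewhere it is $O(1/u)$, and the integral of $1/u$ over $\mathcal B\cup[U,u_T]$ is bounded. Thus
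$$v(u)\asymp v(R)\,(R/u)^{1/\kappa}. \tag{10}$$

### B.2 A loss that realizes the trajectory

From now on, constants may depend on $k_0$. Extend $x(u)$ to $[R/2,2u_T]$ along the rays through its endpoints, and extend $a$ by (7). Estimates (8) and (10) persist. In particular, $a(u)=O(v(R)u^{-2})$.

Since $x(\cdot)$ is Lipschitz, differentiating (7) gives $(\log a)''=O(1/u)$ almost everywhere. Hence $g:=ap$ has a Lipschitz derivative, and $g^{(j)}=O(au^{-j/2})$ for $j\le2$.

Define $F(x)$ as $\langle g(\sum_ix_i),x\rangle$ multiplied by a smooth cutoff with values in $[0,1]$. Choose the cutoff to equal one near $\{R\le u\le u_T,\ \min_ix_i\ge u/(4n)\}$, to be supported in $\{R/2<u<2u_T,\ \min_ix_i>u/(8n)\}$, and to have $j$-th derivatives $O(u^{-j})$. On its support $\langle p,x\rangle>0$. Therefore
$$F\ge0,\qquad \|\nabla^jF(x)\|=O\big(v(R)u^{-j}\big)\quad(j=0,1,2). \tag{11}$$
Equation (7) says that $\langle g'(u_t),x(u_t)\rangle=0$. At each iterate we thus have
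$$\nabla F=g(u_t),\qquad F=\langle\nabla F,x\rangle=v(u_t). \tag{12}$$

Choose $\psi$ so that $\psi(r)/r$ is smooth and nondecreasing, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$. Set
$$f_1(W):=\psi\Big(\frac{2z}R\Big)F\Big(\frac{Rx}{2z}\Big),$$
with $f_1=0$ for $z\le R/4$. Then $f_1\ge0=f_1(W^\star)$. For each $X$, the ratio $f_1(W^\star+rX)/r$ is nondecreasing in $r>0$, so $f_1$ is star-convex.

By (11) and the chain rule, the second derivatives of $f_1$ are $O(v(R)/R^2)$. Choose $a(R)$ so that $v(R)=c\Delta$ with $c$ small. Since $f_1$ depends on only $n+1$ entries, it then satisfies Assumption 2.1 with constant $L/2$.

At $z=R/2$, we have $\partial_zf_1=(2/R)(F-\langle\nabla F,x\rangle)$, which vanishes at the iterates by (12). Muon with exact gradients of $f_1$ therefore follows the constructed trajectory. Since $u_t\le R+n\sum_{s<t}\eta_s$, estimate (10) proves the first bound in (5).

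### B.3 The cost of long steps

Let $S\ge R$, and let $r_t$ be the ratio $x_1/x_2$ at step $t$. By (9), this ratio exceeds $3/5$ while $u\le U+3k_1^2$. It then decreases, by $O(1/U)$ per step, to $r_T\in(1/4,2/5)$. The intervals $[r_{t+1},r_t]$ contained in $[2/5,3/5]$ have total length at least $1/6$.

Define $A\ge0$ from right to left, with a parameter $M>0$. It is zero for $r\ge3/5$. Across each of these intervals, it rises by $M(r_t-r_{t+1})^2$ along the cubic with zero derivative at both ends. It then stays constant down to $1/4$, returns smoothly to zero at $1/8$, and vanishes below that. Then $A,A',A''=O(M)$ and $A'(r_t)=0$ for all $t$. By Cauchy–Schwarz, $A(r_T)\ge M/(36T)$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1/(4n)$ and to $1$ above $1/(2n)$. Set
$$f_2(W):=x_1A(x_1/x_2)\,\chi(x_2/U),$$
with $f_2=0$ for $x_2\le0$. Like $f_1$, this function is nonnegative and star-convex. It vanishes at $W_0$ and $W^\star$, and its second derivatives are $O(M/U)$. With $M=cLU$, the sum $f_1+f_2$ satisfies Assumptions 2.1 and 2.3.

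At an iterate, the gradient of $f_2$ is $A(r_t)\mathbf e_1$. It is nonzero only in the final stage, where the first entry of $C_t$ is already positive. Adding $f_2$ therefore leaves the trajectory unchanged. Finally, $f_2(W_T)\ge cLU^2/T\ge cLS^2/T$, which is the second bound in (5).

### B.4 The cost of small batches

Assume $\sigma>0$, since otherwise there is nothing to prove. Choose $k\ge1$ with $2\beta^k/(1-\beta)\le1/8$. Put $\rho:=1/(8kb)$ and $\alpha:=\min\{\Delta/R,\sigma\sqrt\rho/2\}$.

Let $f$ be the convex function of $w=W_{11}$ with $f(-R)=0$ whose derivative is $L(w+R)$ clipped to $[-\alpha,\alpha]$. Then $f(0)\le\Delta$ and $f(w)\ge\alpha(w+R)-\alpha^2/(2L)\ge\alpha w$. The oracle returns
$$-\alpha+(f'(w)+\alpha)\xi/\rho,\qquad\xi\sim\operatorname{Bernoulli}(\rho).$$
It is unbiased and has variance at most $\sigma^2$.

The scalar $\bar C_t$ equals $-\alpha$ plus nonnegative terms. Those from the latest $k$ steps all vanish with probability at least $7/8$. The older terms have total mean at most $\alpha/8$, so their sum is less than $\alpha$ with probability at least $7/8$. Thus $\bar C_t<0$ with probability at least $3/4$. It follows that $\mathbb E[w_T]\ge S/2$ and $\mathbb E[e_T]\ge\alpha S/2$, which is the third bound in (5). ∎

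## C Proof of the Lower Bound for Muon with weight decay

We prove Theorem 3.2(ii), including the case $\lambda=0$. All constants are absolute. The loss depends only on diagonal entries, so the iterates stay diagonal, and it suffices to check smoothness from $\ell_\infty$ to $\ell_1$.

The loss is a smoothed maximum. Its first pieces lead Muon to a distance of order $D_\infty$. The next piece is a chain that must be uncovered one coordinate at a time. Only after that can Muon see a final coordinate $x_\star$, which it must change to reach accuracy $\epsilon$.

### C.1 Construction of the loss

**Levels.** For a small constant $c_1$, put
$$J:=\Big\lfloor\min\Big\{\frac8{\lambda R},\frac{c_1\Delta}\epsilon\Big\}\Big\rfloor,\qquad s_j:=\frac{jR}{16},\qquad\gamma_j:=\frac{1+\lambda s_j}{1-\lambda s_j}\qquad(8\le j\le J).$$
For $\epsilon/\Delta$ small, we have $J\ge8$ and $c_1D_\infty/32\le s_J\le D_\infty/2$. In particular, $\lambda s_J\le1/2$. Define $E_8>\dots>E_J$ by
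$$E_J=8\epsilon,\qquad E_{j+1}=(1-\mu_j)E_j,\qquad\mu_j:=\gamma_j/j+j^{-3/2}.$$
Here $1/j\le\mu_j\le4/j\le1/2$ and $\mu_j\le1/j+\lambda R/4+j^{-3/2}$. Using $\log(1-\mu)\ge-\mu-\mu^2$ and $\lambda RJ\le8$, we obtain
$$E_8\le CJ\epsilon\le Cc_1\Delta,\qquad E_j\le8E_8/j. \tag{13}$$
Put $a_j:=E_j/s_j$ and $a:=a_J$. Note that $a\le a_j$ for every $j$.

**The chain.** Let $K:=\lfloor Ls_J^2/(1152\epsilon)\rfloor$, which is at least $2$ for $\epsilon/\Delta$ small. With $\tau:=\epsilon/K$, define on $\mathbb R^K$
$$\phi_J(y):=\tau\log\left(\sum_{i=1}^{K-1}2^{-i}\exp\frac{a(2y_i-y_{i+1})}\tau+2^{-(K-1)}\exp\frac{ay_K}\tau\right).$$
This function is convex and $3a$-Lipschitz in $\ell_\infty$. Its smoothness constant is at most $9a^2/\tau\le L/2$. The coefficients sum to one, so
$$\phi_J(z\mathbf 1)=az,\qquad\phi_J(y)\ge ay_K-\epsilon. \tag{14}$$
Let $\pi_1,\dots,\pi_K$ be the summands, normalized to sum to one. The partial derivatives are $2a\pi_1$ for $i=1$, $a(2\pi_i-\pi_{i-1})$ for $1<i<K$, and $a(\pi_K-\pi_{K-1})$ for $i=K$. They sum to $a$, and each is at most $2a$ in absolute value. Moreover,
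$$y_j=y_{j+1}=\dots=y_K\quad\Longrightarrow\quad\partial_i\phi_J(y)=0\ \text{ for all }i>j. \tag{15}$$

**The pieces.** The diagonal coordinates are $x_0$, $x_\star$, $x_8,\dots,x_{J-1}$ and $y_1,\dots,y_K$. There are at most $J+K\le LD_\infty^2/\epsilon$ of them. Define
$$\phi_0:=\frac{4E_8}R(x_0+R),\qquad\phi_j:=a_jx_j\quad(8\le j<J),$$
$$d:=\zeta\Big(\sum_{8\le j<J}x_j+\sum_iy_i\Big),\qquad\zeta:=\frac a{8(J+K)}.$$
Set $\ell_j:=\phi_j-d$ for $j\in\{0,8,\dots,J\}$, and $\ell_\star:=4\epsilon(x_\star+R)/R$. Use the weights $w_0:=E_8$, $w_j:=E_jj^{-3/2}$ for $8\le j<J$, and $w_J=w_\star:=\epsilon$. The loss is
$$f:=\max_{q\ge0,\ \sum_jq_j\le1}\ \sum_j\Big(q_j\ell_j-\frac{w_j}2q_j^2\Big),$$
where the sums include $j=\star$.

The loss is convex and nonnegative. It vanishes when $x_0=x_\star=-R$ and all other entries are zero, and we take this point as $W^\star$. By (13), $f(0)\le4E_8\le\Delta$ for small $c_1$. Taking $q_\star=1$ shows that
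$$x_\star=0\quad\Longrightarrow\quad f\ge3\epsilon. \tag{16}$$

The maximizer $q$ is unique, and $\nabla f=\sum_jq_j\nabla\ell_j$. The optimality conditions give a multiplier $\theta\ge0$ such that
$$q_j=\frac{(\ell_j-\theta)_+}{w_j},\qquad\theta\ge\ell_j-w_j\ \text{ for all }j,\qquad\sum_jq_j=1\ \text{ if }\theta>0. \tag{17}$$

**Smoothness.** The pieces have $\ell_\infty$-Lipschitz constants $A_0\le5E_8/R$, $A_j\le2a_j$ for $8\le j<J$, $A_J\le4a$, and $A_\star=4\epsilon/R$. By (13), for small $c_1$,
$$\Gamma:=\sum_j\frac{A_j^2}{w_j}\le\frac{CE_8}{R^2}\Big(1+\sum_{j\ge8}j^{-3/2}\Big)\le\frac L2 .$$
At two points, strong concavity in $q$ gives $\sum_jw_j(q_j-q_j')^2\le\sum_j(\ell_j-\ell_j')^2/w_j$. By Cauchy–Schwarz, $\sum_jA_j|q_j-q_j'|$ is at most $\Gamma$ times the $\ell_\infty$ distance between the points. Only $\ell_J$ has a nonconstant gradient, and it contributes at most $L/2$. Thus Assumption 2.1 holds.

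### C.2 The oracle

At a given point, let $i$ be the largest index with $\partial_i\phi_J\ne0$. The oracle returns $\nabla f$ with the single term $q_J\partial_i\phi_J$ multiplied by $\xi/\rho$, where
$$\xi\sim\operatorname{Bernoulli}(\rho),\qquad\rho:=\frac{4a^2}{4a^2+\sigma^2}.$$
It is unbiased, with variance at most $4a^2(1-\rho)/\rho=\sigma^2$. At each point the error lies in one matrix entry, so Assumption 2.2 holds.

Let $N_t$ count the steps before $t$ in which at least one of the $b$ samples has $\xi=1$. This count does not depend on the schedule.

### C.3 The trajectory

Fix the samples and any schedule. Define $z_0:=0$ and $z_{t+1}:=(1-\eta_t\lambda)z_t+\eta_t$. This sequence is nondecreasing, and every coordinate at time $t$ has absolute value at most $z_t$. A coordinate whose past mini-batch gradients all equal $-\zeta$ is exactly $z_t$.

**Lemma C.1.** *At every step $t$ with $N_t<K$, we have $q_\star=0$ and $\sum_jq_j=1$. Moreover, $q_j=0$ for every $j\in\{8,\dots,J\}$ with $z_t<s_j$.*

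*Proof.* Assume the claim at all earlier steps. It has four consequences.

(a) The coordinate $x_\star$ has received only zero gradients. Hence $x_\star=0$ and $\ell_\star=4\epsilon$.

(b) For $8\le j<J$, we have $x_j=z$ up to and including the first time that $z\ge s_j$. The same holds for all $y_i$, with threshold $s_J$.

(c) Once $z\ge s_j$, we have $x_j\ge s_j-\gamma_j(z-s_j)$. Indeed, $\Phi:=x_j-s_j+\gamma_j(z-s_j)$ is nonnegative at the first such time by (b). After a step with learning rate $\eta$, its new value is at least
$$(1-\eta\lambda)\Phi+\eta\big(\gamma_j-1-\lambda(1+\gamma_j)s_j\big)=(1-\eta\lambda)\Phi .$$

(d) Every $y_i$ with $i>N_t$ has received only the gradient $-\zeta$. To see this, suppose it holds at an earlier time $s$. By (15), $\partial_i\phi_J=0$ for $i>N_s+1$. The derivative at index $N_s+1$ is either zero or is the one that the oracle masks, so it appears only if $N_{s+1}=N_s+1$. The statement therefore holds at time $s+1$. In particular, $y_K=z_t$.

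Now suppose $z_t<s_J$, and let $j\ge8$ be the least index with $z_t<s_j$. If $j=8$, then $x_0\ge-R/2$, so $\phi_0-w_0\ge E_8$. If $j>8$, then (c) gives
$$\phi_{j-1}-w_{j-1}\ge(1-\mu_{j-1})E_{j-1}=E_j.$$
In both cases, (17) gives $\theta\ge E_j-d$. For $j\le i\le J$, (b) and (14) give
$$\ell_i=a_iz_t-d\le E_i-d\le\theta,$$
so $q_i=0$. Also $d\le az_t/8\le\epsilon$, so $\theta\ge7\epsilon$.

If instead $z_t\ge s_J$, then (d), (14) and (17) give
$$\theta\ge az_t-\epsilon-\frac{az_t}8-\epsilon\ge5\epsilon .$$

In either case $\theta>\ell_\star>0$. By (17), $q_\star=0$ and $\sum_jq_j=1$. ∎

### C.4 Proof of Theorem 3.2(ii)

On the event $N_T<K$, Lemma C.1 shows that $x_\star=0$ in $W_0,\dots,W_T$, for every schedule. By (16), every matrix in their span has gap at least $3\epsilon$.

We have $\mathbb E[N_T]\le T\min\{1,b\rho\}$. By Markov's inequality, the event $N_T<K$ has probability at least $1/2$ whenever
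$$T\le\frac K2\max\Big\{1,\frac{\sigma^2}{4a^2b}\Big\}.$$
Since $K\asymp LD_\infty^2/\epsilon$ and $a\asymp\epsilon/D_\infty$, the right-hand side is at least
$$c\,\frac{LD_\infty^2}\epsilon\Big(1+\frac{\sigma^2D_\infty^2}{b\epsilon^2}\Big).\qquad∎$$
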